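# Four Moments Suffice for Continuous Invariance Learning under Polynomial Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Invariance Learning (CIL) replaces conditional independence of the label and a continuous domain index $t$ by a condition on one conditional moment of $t$. We ask which predictor this relaxation learns, and how many moments make it exact. We answer both questions at the population level for linear featurizers, a uniform index on $[-1,1]$, and Gaussian classes whose means drift polynomially. CIL returns exactly the Bayes classifier on the features whose drift is symmetric under time reversal. With two or three moments, the surviving drifts are exactly the polynomials in $(t^3-t)^2$. With four moments none survives. In fact, regressing $(t^2,t^4)$ recovers the optimal invariant predictor for every dimension, number of classes and degree of drift, with no genericity assumption. Both the number of targets and their degree are optimal. The relaxation is nevertheless badly conditioned: with $d$ spurious features and $r$ targets, the penalty generically vanishes to order exactly $4\lceil d/r\rceil-2$ at the invariant feature.

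## 1 Introduction

Invariance learning looks for a featurizer $\Phi$ such that the label $y$ is independent of the domain $t$ given $\Phi(x)$ (Arjovsky et al., 2019). When $t$ is time or age, a domain may hold a single sample, so domains cannot be compared one by one. Lin et al. (2024) avoid this by reversing the regression. Their method, CIL, requires
$$\mathbb E[t\mid\Phi(x),y]=\mathbb E[t\mid\Phi(x)].$$
Invariance implies this equation. Their analysis does not determine which other featurizers satisfy it.

**A case study on a seasonal feature.** Let $y=\pm1$, let $t$ be uniform on $[-1,1]$, and let a spurious feature have mean $y(2-t^2)$. The data cannot tell $t$ from $-t$, so both sides of the equation vanish and CIL coincides with empirical risk minimization (ERM). Regressing $t^2$ as well repairs this example. However, the mean $y(2-(t^3-t)^2)$ escapes $t$, $t^2$ and $t^3$ together. One might expect every finite list of moments to be escaped by a drift of high enough degree.

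**The generality of our results.** The sequence of counterexamples stops at the fourth moment. This holds for any number of classes, each with its own polynomial drift, and for linear featurizers of any rank. The difficulty is that CIL does not require the features to be uninformative about $t$. It only requires the posterior mean of $t$ to be the same function in every class, which is an identity between products of Laplace transforms.

**Our methods.** We prove that this identity has only two kinds of solutions. Either the posterior mean is constant, or the drifting part of the representation is independent of the label. The second kind is harmless. The first is an instance of the polynomial moment problem, solved by Pakovich and Muzychuk (2009). Our contributions are:

- We find the population solution of CIL in closed form (Theorem 1).
- We show that two targets of degree at most four always recover the optimal invariant predictor, and that one polynomial target, or degree three, does not (Theorem 2).
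- We find the exact generic order of the penalty, and the resulting dependence of the spurious weight on the penalty weight (Theorem 3).

## 2 Difficulty of First-Moment Alignment

### 2.1 Preliminaries

**Assumption 1.** The index $t$ is uniform on $[-1,1]$. The label $y$ is independent of $t$ and takes finitely many values, each with positive probability. Moreover $x\mid y,t\sim\mathcal N(\mu_y(t),\Sigma)$, where $\Sigma\succ0$ and each $\mu_y$ is a vector of real polynomials.

The *symmetric model* is the case $y=\pm1$, $\mu_y=y\mu$. It is the linear model of Rosenfeld et al. (2021) with fixed covariance and a continuum of domains.

**The objective.** Featurizers are linear maps of any rank. The classifier $w$ and the domain regressors $h,g$ are unrestricted. For a list of polynomial *targets* $\psi=(\psi_1,\dots,\psi_r)$, put
$$
\begin{aligned}
\Pi_\psi(\Phi)&=\min_h\max_g\ \mathbb E\big[\|h(\Phi(x))-\psi(t)\|^2-\|g(\Phi(x),y)-\psi(t)\|^2\big]\\
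&=\mathbb E\,\big\|\mathbb E[\psi(t)\mid\Phi(x),y]-\mathbb E[\psi(t)\mid\Phi(x)]\big\|^2 .
\end{aligned}
$$
With $\ell$ the cross-entropy, we study
$$\min_{w,\Phi}\ \mathbb E\,\ell(w(\Phi(x)),y)\quad\text{subject to}\quad\Pi_\psi(\Phi)=0.\tag{1}$$
CIL is the case $\psi=t$. A *solution* is an optimal predictor $w\circ\Phi$, up to null sets.

**Notations.** For a polynomial $W$, consider the linear functionals $\varphi$ such that $\varphi(\mu_y(t))$ is a polynomial in $W(t)$ for every $y$. Let $x_W$ list the values at $x$ of a basis of these functionals. Constant $W$ gives the invariant features $x_v$. The *optimal invariant predictor* is $\mathbb P(y\mid x_v)$.

### 2.2 The Risks of Regressing the Index Alone

**Theorem 1.** *Under Assumption 1, the unique solution of CIL is $\mathbb P(y\mid x_{t^2})$. In the symmetric model, $\Pi_t(\Phi)=0$ if and only if $\Phi(\mu(t))=\Phi(\mu(-t))$ for all $t$.*

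**Proof Sketch.** The full proof is in Appendix E. If a feasible featurizer gains anything from a drifting direction, Proposition 1 below forces the posterior mean of $t$ to be constant. Lemma 1 then forces every class mean to be even.

**Implications for Continuous Domains.** One scalar regression can remove any number of spurious features, but only the odd part of the drift determines which are removed. Take the symmetric model with $\Sigma=I$ and spurious mean $\sum_{j\le N}c_jt^j$, with generic $c_j\in\mathbb R^d$. Every spurious direction drifts once $N\ge d$. CIL removes them all exactly when the odd coefficients span $\mathbb R^d$, that is, when $N\ge2d-1$. For $d\le N<2d-1$ it uses an even linear combination, although no input coordinate has a symmetric drift.

## 3 Our Method

**Formulation.** We solve (1) with $\psi=(t^2,t^4)$, or with any list containing these two targets. Only the output dimension and the targets of the two regressors change.

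### 3.1 Theoretical Analysis

For a polynomial curve $P:\mathbb R\to\mathbb R^k$ and one target $\psi$, define
$$R_P(z)=\frac{\mathbb E\big[\psi(t)\,e^{\langle z,P(t)\rangle-|P(t)|^2/2}\big]}{\mathbb E\big[e^{\langle z,P(t)\rangle-|P(t)|^2/2}\big]},\qquad V_P=\operatorname{span}\{P(t)-P(0):t\in\mathbb R\}.$$
Thus $R_P$ is the posterior mean of $\psi(t)$ when $P(t)$ is observed in standard Gaussian noise. Call $P$ *invisible to $\psi$* if $\mathbb E[\psi(t)\mid P(t)]=\mathbb E\psi(t)$. By uniqueness of Laplace transforms, this holds exactly when $R_P$ is constant.

The main technical result is the following rigidity statement.

**Proposition 1.** *Let $P,Q$ be polynomial curves such that $R_P=R_Q$ is not constant. Then there is $b\perp V_P$ such that*
$$\mathbb E[\chi(t)\,h(Q(t)+b)]=\mathbb E[\chi(t)\,h(P(t))]\tag{2}$$
*for $\chi\in\{1,\psi\}$ and all continuous $h$. In particular, $Q(t)+b$ and $P(t)$ have the same law.*

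**Lemma 1.** *A real polynomial is invisible to $t$ if and only if it lies in $\mathbb R[t^2]$. It is invisible to $t^2$ if and only if it lies in $\mathbb R[t^3-t]$. It is invisible to both $t^2$ and $t^4$ if and only if it is constant.*

The proofs are in Appendices C and D.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *If $\psi$ contains $t^2$ and $t^4$, the unique solution of (1) is the optimal invariant predictor. If $\psi$ also contains $t$ and the model is symmetric, then $\Pi_\psi(\Phi)=0$ if and only if $y\perp t\mid\Phi(x)$.*
2. *If $\psi=(t,t^2)$ or $(t,t^2,t^3)$, the unique solution is $\mathbb P(y\mid x_W)$ with $W=(t^3-t)^2$.*
3. *Suppose $\psi$ is a single polynomial, or all its entries have degree at most three. Then there is a symmetric model in $\mathbb R^2$ whose solution is the ERM predictor, with accuracy in domain $t$ tending to $0$ as $t\to\infty$.*

Proof in Appendix E.

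**The cost of few targets.** In practice the constraint is replaced by a penalty, so the size of $\Pi_\psi$ near its zeros matters. Consider the symmetric model with $x=(x_v,x_s)\in\mathbb R\times\mathbb R^d$, $\Sigma=I$ and mean $y(a,\mu_s(t))$, where $a>0$. Here we allow any continuous $\mu_s$. Let
$$\Phi_u(x)=\sqrt{1-|u|^2}\,x_v+\langle u,x_s\rangle,$$
and let $\mathcal L(u)$ be the least cross-entropy attainable from $\Phi_u$.

**Theorem 3.** *Let $1,\psi_1,\dots,\psi_r$ be linearly independent polynomials, and put $J=\lceil d/r\rceil$. For an open dense set of $\mu_s\in C([-1,1];\mathbb R^d)$, there is $\epsilon_0>0$ such that*
$$\min_{|u|=\epsilon}\Pi_\psi(\Phi_u)\asymp\epsilon^{4J-2}\qquad(0<\epsilon\le\epsilon_0).$$
*Moreover, every minimizer $u_\lambda$ of $\mathcal L(u)+\lambda\Pi_\psi(\Phi_u)$ over $|u|\le\epsilon_0$ satisfies $|u_\lambda|\asymp\lambda^{-1/(4J-3)}$ as $\lambda\to\infty$. The constants depend on the model and on $\psi$.*

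Proof in Appendix F. The open dense set contains a dense set of polynomial drifts. For CIL, reducing the spurious weight to $\epsilon$ therefore requires $\lambda\asymp\epsilon^{-(4d-3)}$. Two targets identify the predictor, but a penalty with quadratic growth generically needs $d$ targets.

## 4 Conclusion and Discussion

Under polynomial Gaussian drift, the features that CIL fails to remove are those with time-symmetric means, and the targets $(t^2,t^4)$ remove these as well. The number of targets needed for identification is independent of the dimension, while the number needed for good conditioning is linear in it. It would be interesting to know whether Proposition 1 survives when the covariance also drifts.

## A Limitations

The results concern population optima over linear featurizers. We give no finite-sample or optimization guarantee and report no experiments.

The number four depends on the uniform law of $t$. If $t=\cos\phi$ with $\phi$ uniform on the circle, then $\mathbb E[\cos j\phi\mid\cos N\phi]=0$ for $0<j<N$. Under that law the Chebyshev polynomial of degree $N$ is invisible to all targets of lower degree.

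## B Related Work

**Moments of a continuous index.** Wang et al. (2020) show that their discriminators match the conditional mean, or the mean and variance, of the index. They also suggest matching higher moments. Lin et al. (2024, Theorem 2) show that the CIL constraint is equivalent to conditional mean independence. It is well known that such conditions are weaker than independence in general (Grari et al., 2020), and rich kernel features can enforce conditional independence (Pogodin et al., 2023). We know of no earlier classification of the featurizers feasible for CIL, or of an exact number of moments that recovers the invariant predictor.

**Identification and conditioning.** Rosenfeld et al. (2021) show that IRM needs linearly many domains in the Gaussian model. Chen et al. (2022) and Wang et al. (2022) design methods for that model which need fewer. Our subject is the gap between an objective and the condition it relaxes, which Kamath et al. (2021) studied for IRM. Zhou et al. (2026) derive minimax rates assuming quadratic curvature of an invariance gap, and Wang et al. (2026) classify penalties by their low-order expansions. Theorem 3 shows that for CIL the relevant order grows with the dimension.

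**Tools.** Lemma 1 is a short consequence of Pakovich and Muzychuk (2009), using expansions at infinity that are standard in that literature. The polynomial $(t^3-t)^2$ has a double decomposition of the kind studied by Pakovich (2013). Separating exponential scales by contour deformation, as in Appendix C.2, is a classical idea from the theory of the Stokes phenomenon.

## C Proof of Proposition 1

### C.1 Reduction

The function $R_P$ is invariant under translations by $V_P^\perp$. It suffices to find $b\perp V_P$ such that $Q(t)+b$ and $P(t)$ have the same law. Indeed, then
$$R_{Q+b}(z)=R_Q(z-b)=R_P(z).$$
The denominators agree, so the numerators agree, which gives (2).

This conclusion implies $V_P=V_Q$, so it is symmetric in $P$ and $Q$. Neither curve is constant, because $R_P=R_Q$ is not. If $V_P$ and $V_Q$ were distinct lines, $R_P$ would be invariant under $V_P^\perp+V_Q^\perp=\mathbb R^k$, hence constant. If they are the same line, projection onto it reduces the problem to $k=1$. Otherwise we may assume $\dim V_Q\ge2$.

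### C.2 The scalar case

We show that $P(t)$ and $Q(t)$ have the same law.

**Step 1: densities.** For a polynomial $\chi$, put
$$[\chi]_P(p)=\frac12\sum_{t\in[-1,1]:\,P(t)=p}\frac{\chi(t)}{|P'(t)|},\qquad \hat f(z)=\int e^{zp-p^2/2}f(p)\,dp .$$
Then $R_P=\widehat{[\psi]_P}/\widehat{[1]_P}$.

Let $f\ne0$ be a linear combination of such densities for $P$ and $Q$, and let $M$ be the maximum of its support. Just left of $M$, $f$ equals an algebraic function $A=B'$. Here $B$ is a linear combination of polynomials composed with local inverses of $P$ or $Q$. In particular, every branch of $B$ is bounded on bounded sets. The Puiseux expansion of $A$ at $M$ and Watson's lemma give
$$\hat f(z)\sim c\,z^{-\gamma}e^{Mz}\quad(z\to+\infty),\qquad c\ne0.\tag{3}$$

By (3), after exchanging $P$ and $Q$ if necessary, $\widehat{[1]_Q}/\widehat{[1]_P}$ has a finite limit $\kappa$ at $+\infty$. The bounded function $R_P$ also has a limit $c_0$. Define
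$$
\begin{pmatrix}f_{11}&f_{12}\\f_{21}&f_{22}\end{pmatrix}
=\begin{pmatrix}[1]_P&[1]_Q-\kappa[1]_P\\ [\psi-c_0]_P&[\psi-c_0]_Q-\kappa[\psi-c_0]_P\end{pmatrix}.
$$
Then
$$\hat f_{11}\hat f_{22}=\hat f_{12}\hat f_{21},\qquad \frac{\hat f_{12}}{\hat f_{11}}\to0,\quad\frac{\hat f_{21}}{\hat f_{11}}\to0\quad(z\to+\infty).\tag{4}$$
We have $f_{21}\neq0$ because $R_P$ is not constant. If $f_{12}=0$, total mass gives $\kappa=1$ and we are done.

Suppose, for a contradiction, that $f_{12}\ne0$. Then all four entries are nonzero. Let $M_{ij},A_{ij}$ be their data as above. By (3) and (4), $M_{11}+M_{22}=M_{12}+M_{21}$.

**Step 2: three contours.** Choose $H$ larger than the moduli of all $M_{ij}$ and of all finite singular points of the $A_{ij}$. Choose $\vartheta\in(0,\pi/4)$ so that no open ray $M_{ij}-e^{-\mathrm i\vartheta}(0,\infty)$ meets a singular point. Continue $A_{ij}$ from the left of $M_{ij}$ onto its ray by a small arc, then along the ray, and then to the cut region $\{|p|\ge H\}\setminus[H,\infty)$.

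Integrate $e^{zp-p^2/2}A_{ij}(p)$ from left to right over the ray and over the lines $\operatorname{Im}p=\pm H$. This defines $2\times2$ matrices $L$ and $T^\pm$ of entire functions, with three properties.

*(A) $L_{ij}\sim\hat f_{ij}$ at $+\infty$, and $\det L=0$.*

The first claim is Watson's lemma. For the second, put $h_{ij}(\sigma)=A_{ij}(M_{ij}-\sigma)e^{-(M_{ij}-\sigma)^2/2}$. The identity in (4) is an equality of convolutions. Near the top of their support it says
$$\sigma\int_0^1\big[h_{11}(\tau\sigma)h_{22}((1-\tau)\sigma)-h_{12}(\tau\sigma)h_{21}((1-\tau)\sigma)\big]\,d\tau=0$$
for small $\sigma>0$. The left side is a convergent Puiseux series at $0$ and continues analytically along $\arg\sigma=-\vartheta$. It therefore vanishes on that ray. Taking its Laplace transform along the ray gives $\det L=0$. Fubini's theorem applies because $\vartheta<\pi/4$.

*(B) Each $T^\pm_{ij}$ is asymptotic to some $c\,z^\gamma e^{z^2/2}$ with $c\neq0$, uniformly as $|z|\to\infty$ in $\pm\operatorname{Im}z\ge0$.*

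Moving the upper line to height $\operatorname{Im}z+H$ gives
$$T^+_{ij}(z)=e^{z^2/2}\int_{\mathbb R}e^{-(\sigma+\mathrm iH)^2/2}A_{ij}(z+\sigma+\mathrm iH)\,d\sigma .$$
We have $A_{ij}(p)\sim c'p^\gamma$ at infinity, and $|A_{ij}(z+\sigma+\mathrm iH)|\le C|z+\mathrm iH|^\gamma(1+|\sigma|)^{|\gamma|}$. Dominated convergence proves the claim. The lower line is treated in the same way.

*(C) The difference of any two of $L,T^+,T^-$ is $O(e^{C|z|})$ in $\operatorname{Re}z\le0$.*

The three left tails carry the same branch and lie in a sector of Gaussian decay. By Cauchy's theorem they cancel up to bounded paths. What remains is integrals over bounded paths and over the half-lines $\pm\mathrm iH+[0,\infty)$. On these half-lines, $|e^{zp}|\le e^{H|z|}$.

**Step 3: separating scales.** We use the following fact. If an entire function $F$ is $O(e^{C|z|})$ in a closed quadrant and $O(e^{-c|z|^2})$ on one of its edges, with $c>0$, then $F=0$. To see this, multiply $F$ by an exponential so that it is bounded in the quadrant, and use $z^2$ as the variable. The result is bounded and holomorphic in a half-plane, and decays exponentially on a boundary half-line. Its boundary integral $\int\log|F(s)|/(1+s^2)\,ds$ is $-\infty$, so it vanishes (Koosis, 1988, Chapter III).

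Write $T^+=e^{z^2/2}S$ and $L=T^++E$. Expanding the determinant gives
$$0=\det L=e^{z^2}\det S+e^{z^2/2}d_1+\det E,$$
where $d_1$ is bilinear in $S$ and $E$. By (B) and (C), all three coefficients are $O(e^{C|z|})$ in the second quadrant. On the negative axis the equation forces Gaussian decay of $\det S$, so $\det S=0$. It then forces Gaussian decay of $d_1$, so $d_1=0$ and $\det E=0$. Hence $T^+$ and $T^++L$ are singular.

The same argument in the third quadrant shows that $T^-$ and $T^-+L$ are singular. Repeating the first argument with $T^-$ in place of $L$ shows that $T^++T^-$ is singular.

**Step 4: a rational ratio.** Over the field of meromorphic functions, $L,T^+,T^-$ have rank one and nonzero entries. Since
$$\det(ab^\top+a'b'^\top)=\det(a,a')\det(b,b'),$$
any two of them share their column space or their row space. Two of the three pairs share the same kind of space, so all three matrices do. Thus, for $ij=12$ or $ij=21$,
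$$\rho:=L_{ij}/L_{11}=T^+_{ij}/T^+_{11}=T^-_{ij}/T^-_{11}.$$
By (B), the meromorphic function $\rho$ has polynomial growth outside a disc, so it is rational. By (A) and (4), it tends to $0$ at $+\infty$. Write $\rho=\beta/\alpha$ with polynomials satisfying $\deg\beta<\deg\alpha$.

**Step 5: contradiction.** Integration by parts shows that multiplying $T^+_{ij}$ by $z$ amounts to applying $D=p-\frac d{dp}$ to $A_{ij}$. Injectivity of the Fourier transform gives
$$\alpha(D)A_{ij}=\beta(D)A_{11}.$$
This identity persists under analytic continuation.

The operator $D$ raises the leading exponent of a nonzero Puiseux series at infinity by exactly one. Every branch of $A_{11}$ is a combination of derivatives of inverses of $P$, so it is $O(1)$ at infinity. Hence every branch of $A_{ij}=B'$ is $O(1/p)$. The Puiseux expansions of $B$ at infinity therefore have no positive exponent.

All branches of $B$ are now bounded on $\mathbb C$. By Liouville's theorem their elementary symmetric functions are constant. So $B$ is constant and $A_{ij}=0$, a contradiction. ∎

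### C.3 The case $\dim V_Q\ge2$

Let $\mathcal C_P=P(\mathbb C)$ and $\mathcal C_Q=Q(\mathbb C)$. These are irreducible algebraic curves. Extend $\langle\cdot,\cdot\rangle$ bilinearly, and write $|v|^2=\langle v,v\rangle$.

An irreducible curve invariant under a nonzero translation is a line. So at most one $b$ satisfies $\mathcal C_P=\mathcal C_Q+b$, and by conjugation it is real. Call it a *matching shift* if also $b\perp V_P$.

**Lemma 2.** *Put $p=P(t)$ and $q=Q(s)$, with $t,s$ independent variables. Let $t^*,s^*$ be algebraic functions of $(t,s)$, and put $p^*=P(t^*)$, $q^*=Q(s^*)$. Suppose that, for a constant $C$,*
$$p^*+q^*=p+q,\qquad |p^*|^2+|q^*|^2=|p|^2+|q|^2+C.\tag{5}$$
*Then $(p^*,q^*)=(p,q)$, or $(p^*,q^*)=(q+b,p-b)$ for a matching shift $b$. Both pairs satisfy (5) with $C=0$.*

*Proof.* Let $\mathbb K$ be the algebraic closure of $\mathbb C(s)$. The field of Puiseux series in $1/t$ over $\mathbb K$ is algebraically closed, so we may regard $t^*,s^*$ as elements of it. Let $\deg$ denote the largest exponent of $t$, with $\deg0=-\infty$. Let $\partial=d/ds$ act on coefficients; it does not increase degrees. Put $\dot q=Q'(s)$. Since $\dim V_Q\ge2$, $\dot q$ is not parallel to a constant vector. Differentiating (5) gives
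$$\partial p^*+\partial q^*=\dot q,\qquad\langle p^*,\partial p^*\rangle+\langle q^*,\partial q^*\rangle=\langle q,\dot q\rangle.\tag{6}$$

Let $n=\deg P$, and let $e_P,e_Q$ be the leading coefficient vectors of $P,Q$. If $\deg p^*>0$, then $\deg t^*>0$, so the leading coefficients of $p^*$ and $\partial p^*$ are parallel to $e_P$. The same holds for $q^*$ and $e_Q$. These vectors are real and nonzero, so
$$\deg\langle X,\partial X\rangle=\deg X+\deg\partial X\quad\text{if }X\in\{p^*,q^*\}\text{ and }\deg X>0.\tag{7}$$
By (5), at least one of $p^*,q^*$ has degree at least $n$.

*They cannot both have positive degree.* Suppose they do. If $e_P\parallel e_Q$, then $\deg\langle p^*,q^*\rangle=\deg p^*+\deg q^*>n$. This contradicts $\langle p^*,q^*\rangle=\langle p,q\rangle-C/2$, which follows from (5).

If $e_P,e_Q$ are independent, leading terms cannot cancel in the vector equations. So $\deg q^*<\deg p^*=n$, and $\partial p^*,\partial q^*$ have degree at most $0$. Now (6) and (7) give $n+\deg\partial p^*\le\deg q^*<n$. Thus $\dot q$ is the degree-zero coefficient of $\partial q^*$ and is parallel to $e_Q$, which is impossible.

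*The remaining case.* One of the two, $X$, has degree $n$. The other, $Y$, has degree at most $0$. By (6) and (7), $\deg\partial X\le-n$. The first equation of (6) then gives
$$Y=q+b+\Delta,\qquad X=p-b-\Delta,\qquad b\in\mathbb C^k,\quad\deg\Delta<0 .$$
The degree-zero part $q+b$ lies on the curve carrying $Y$. As $q$ is a generic point of $\mathcal C_Q$, that curve is $\mathcal C_Q+b$. So either $Y=q^*$ and $b=0$, or $Y=p^*$ and $\mathcal C_P=\mathcal C_Q+b$. In both cases $q+\Delta$ lies on $\mathcal C_Q$.

If $\Delta\ne0$, expanding the equations of $\mathcal C_Q$ at the smooth point $q$ shows that the leading coefficient of $\Delta$ is parallel to $\dot q$. That coefficient is therefore not constant. Hence, whether or not $\Delta=0$,
$$\deg\Delta=\deg\partial\Delta=\deg\partial X\le-n .$$
By (5), $|X|^2-|p|^2$ has degree at most $0$. So $\langle p,b\rangle$ is constant in $t$, that is, $b\perp V_P$. In both cases this gives $\langle b,\dot q\rangle=0$. Consequently
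$$\langle X,\partial X\rangle=\langle q,\dot q\rangle-\langle q+b+\Delta,\ \dot q+\partial\Delta\rangle$$
has degree at most $\deg\Delta$. By (7) its degree is $n+\deg\Delta$. Thus $\Delta=0$.

Finally, the swapped pair has $C=2\langle b,q+b-p\rangle=0$, because $q+b$ and $p$ both lie on $\mathcal C_P$. ∎

**The identity on fibres.** Put
$$S(t,s)=P(t)+Q(s),\qquad N=|P(t)|^2+|Q(s)|^2,\qquad \mathrm{Jac}=|P'(t)\wedge Q'(s)| .$$
The Jacobian is nonzero almost everywhere. Cross-multiplying $R_P=R_Q$ shows that $S$ pushes the measure $(\psi(t)-\psi(s))e^{-N/2}\,dt\,ds$ on $[-1,1]^2$ to zero. By the area formula, for almost every $(t,s)$,
$$\sum_{(t^*,s^*)\in[-1,1]^2:\ S(t^*,s^*)=S(t,s)}\frac{\psi(t^*)-\psi(s^*)}{\mathrm{Jac}(t^*,s^*)}\,e^{-N(t^*,s^*)/2}=0.\tag{8}$$
Outside a null set, the fibre avoids the boundary of the square and the zeros of $\mathrm{Jac}$, so it is finite. By semialgebraic cell decomposition, outside a further null set its points are locally analytic algebraic functions of $(t,s)$.

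Exponentials of algebraic functions with nonconstant pairwise differences are linearly independent over the algebraic functions. Indeed, divide a shortest relation by its first term and differentiate. Minimality forces all ratios of terms to be constant. This would make the exponential of a nonconstant algebraic function algebraic, which is impossible.

Hence the terms of (8) for which $N(t^*,s^*)-N(t,s)$ is constant sum to zero by themselves. Lemma 2 identifies these terms.

**Conclusion.** For a real point $p$, put
$$g_P(p)=\sum\frac1{|P'(t)|},\qquad f_P(p)=\sum\frac{\psi(t)}{|P'(t)|},$$
summing over $t\in[-1,1]$ with $P(t)=p$. Up to a factor of $2$, these are densities with respect to arclength. Almost everywhere the curves have unique tangent lines, so the angle in $\mathrm{Jac}=|P'||Q'|\sin(\text{angle})$ has the same sine for all the terms just identified.

If there is no matching shift, we obtain $f_P(p)g_Q(q)=g_P(p)f_Q(q)$ for almost all pairs $(p,q)$. Then $f_P/g_P$ is constant, and so is $R_P$, contrary to hypothesis.

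So there is a matching shift $b$. Put $\tilde Q=Q+b$ and
$$\Lambda(p,p')=f_P(p)g_{\tilde Q}(p')-g_P(p)f_{\tilde Q}(p').$$
We obtain $\Lambda(p,p')+\Lambda(p',p)=0$ almost everywhere on $P([-1,1])\times\tilde Q([-1,1])$. By symmetry this also holds on the reversed product. Elsewhere both terms vanish. Integrating against $h(p)h(p')$ gives
$$\mathbb E[\psi\,h(P)]\;\mathbb E[h(\tilde Q)]=\mathbb E[h(P)]\;\mathbb E[\psi\,h(\tilde Q)]$$
for all continuous $h$.

On the hyperplane $\mathbb E h(P)=0$, the product on the left vanishes. A vector space is not a union of two proper subspaces, so one of the two factors vanishes on the whole hyperplane and is a multiple of $\mathbb Eh(P)$. It cannot be the first, since $R_P$ is not constant. So it is the second, and $h=1$ shows that the multiple is $1$. Thus $\tilde Q(t)$ and $P(t)$ have the same law. ∎

## D Proof for Lemma 1

We use the following result.

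> **Theorem** (Pakovich and Muzychuk, 2009, Theorem 1.1). Let $P,\Psi$ be nonconstant complex polynomials. Then $\int_{-1}^1P^i\,d\Psi=0$ for all $i\ge0$ if and only if $\Psi=\sum_j\Psi_j\circ W_j$ for polynomials $\Psi_j,W_j$ such that $P\in\mathbb C[W_j]$ and $W_j(1)=W_j(-1)$.

Call such a $W_j$ a *closed factor* of $P$. Its degree is at least two.

Scale $P$ to be monic of degree $n$, and put $\zeta=P^{1/n}=t+\cdots$, a Laurent series in $1/t$. If $P\in\mathbb C[W]$ with $W$ monic of degree $m$, the binomial series gives
$$\zeta^m=W+\beta_0+\beta_1W^{-1}+\cdots.\tag{9}$$
So $W$ is the polynomial part of $\zeta^m$, up to a constant. Inverting (9) shows that $W$ is a Laurent series in $\zeta^{-m}$. The expansion of $\Psi$ in $\zeta$ has leading exponent $\deg\Psi$, so we conclude:

$(\ast)$ *If $\int_{-1}^1P^i\,d\Psi=0$ for all $i\ge0$, then $P$ has a closed factor whose degree divides $\deg\Psi$. In particular, $\gcd(\deg P,\deg\Psi)>1$.*

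Invisibility to $\psi$ is this moment condition with $\Psi'=\psi-\mathbb E\psi$. For $\psi=t,\ t^2,\ t^4$ we may take, up to scale,
$$\Psi=t^2,\qquad t^3-t,\qquad t^5-t .$$
The "if" statements follow at once. For the converses, let $P$ be nonconstant.

*Target $t$.* By $(\ast)$, $P$ has a closed factor of degree two. Such a factor is even, so $P$ is even.

*Target $t^2$.* By $(\ast)$, $P$ has a closed factor of degree three, which we normalize to $W=t^3+ct^2-t$. Both $W$ and $t^3-t$ satisfy the moment condition, so $ct^2$ does. If $c\ne0$, then $P$ is even, so $\zeta$ is odd, and (9) gives $c=0$. Hence $W=t^3-t$.

*Targets $t^2$ and $t^4$.* By the previous case and (9), $\zeta^3=t^3(1-t^{-2}+\beta_0t^{-3}+O(t^{-6}))$. Raising this to the power $5/3$ gives
$$\zeta^5=t^5-\tfrac53t^3+\tfrac53\beta_0t^2+\tfrac59t+O(1).$$
By $(\ast)$, $P$ has a monic closed factor $W_5$ of degree five. By (9),
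$$W_5(1)-W_5(-1)=2\left(1-\tfrac53+\tfrac59\right)=-\tfrac29\ne0,$$
a contradiction. ∎

## E Proofs for Theorems 1 and 2

**Feasible featurizers.** After removing redundant coordinates and whitening, $\Phi(x)$ becomes $z=m_y(t)+\xi$, with $\xi$ standard Gaussian. Feasibility says that, for each target, $R_{m_y}$ is the same function for all $y$.

Suppose this function is nonconstant for some target. By Proposition 1, all classes have the same drift space $V$, and the projection of $m_y(t)$ onto $V$ has the same law in every class. Write $z=z_V+z_\perp$. The class means of $z_\perp$ are constant, so $z_\perp$ is a function of $x_v$. Also $z_V$ is independent of $(y,z_\perp)$. Hence $\mathbb P(y\mid z)=\mathbb P(y\mid z_\perp)$ is a function of $x_v$.

Otherwise every coordinate of every $m_y$ is invisible to every target. By Lemma 1, $z$ is then a function of $x_W$, with $W$ as follows.

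| Targets | $W$ |
|---|---|
| $t$ | $t^2$ |
| $(t,t^2)$ or $(t,t^2,t^3)$ | $(t^3-t)^2$ |
| any list containing $t^2,t^4$ | constant |

The second row uses the fact that an even polynomial lying in $\mathbb R[t^3-t]$ lies in $\mathbb R[(t^3-t)^2]$.

**The solution.** In either case, $\mathbb P(y\mid\Phi(x))$ is a function of $x_W$. So every feasible pair has cross-entropy at least that of $\mathbb P(y\mid x_W)$. By strict propriety of the loss, equality holds only for that predictor.

Conversely, in each row $W$ is invisible to all the targets, by Lemma 1 and, for $t^3$, by symmetry. The law of $x_W$ given $(y,t)$ depends on $t$ only through $W(t)$. Hence $\mathbb E[\psi\mid x_W,y]=\mathbb E\psi$, and $x_W$ is feasible. This identifies all the solutions claimed.

**The symmetric model.** Here $m_y=ym$. Suppose $\Phi$ is feasible and $R_m$ is nonconstant for a target $\psi_i$. Choose $e\in V_m\setminus\{0\}$ and put $P=\langle e,m\rangle$, of degree $n\ge1$. Since $\langle e,b\rangle=0$, equation (2) gives
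$$\int_{-1}^1(P^2)^j\,\chi P\,dt=0\qquad(j\ge0,\ \chi\in\{1,\psi_i\}).$$
Apply $(\ast)$ to $P^2$. With $\chi=1$ it gives $\gcd(2n,n+1)>1$, so $n$ is odd. If $\psi_i=t$, it also gives $\gcd(2n,n+2)>1$, which is false for odd $n$.

Thus $\Pi_t(\Phi)=0$ forces $m$ to be invisible to $t$, hence even. The converse holds by symmetry. This completes Theorem 1.

Once $m$ is even, $n$ cannot be odd, so $m$ is invisible to every target. If the targets include $t^2$ and $t^4$, Lemma 1 makes $m$ constant, and $y\perp t\mid\Phi(x)$. Conversely, conditional independence gives $\Pi_\psi(\Phi)=0$.

**Part 3 of Theorem 2.** There is a nonconstant $W$ invisible to all the targets. For degrees at most three, take $W=(t^3-t)^2$. For one nonconstant target, take $W'=\pm(\psi-\mathbb E\psi)$. Then $W(1)=W(-1)$, so $\int h(W)\,dW=0$ for every continuous $h$. Choose the sign so that $W$ has positive leading coefficient.

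Let $\Sigma=I$ and $\mu(t)=(1,\,2-\delta W(t))$, where $\delta>0$ is small enough that $2-\delta W\ge1$ on $[-1,1]$. Then $x_W=x$ is feasible, and the solution is $\mathbb P(y\mid x)$. Its log-odds are a constant plus $2x_1+G(x_2)$, where $G$ is odd and $G(s)\ge2s$ for $s>0$. In domain $t\to\infty$ we have $yx_2\to-\infty$ in probability, so the accuracy tends to $0$. ∎

## F Proof for Theorem 3

**Expansion of the penalty.** Write $u=\epsilon\theta$ with $|\theta|=1$. Put $U_\theta=\langle\theta,\mu_s(t)\rangle$ and $P=a\sqrt{1-\epsilon^2}+\epsilon U_\theta$, and define
$$F_{\theta,\epsilon}(s)=\frac{\mathbb E[\psi\,e^{sU_\theta-P^2/2}]}{\mathbb E[e^{sU_\theta-P^2/2}]}=\sum_{k\ge0}\kappa_k(\theta,\epsilon)s^k .$$
This $\mathbb R^r$-valued function is uniformly bounded on the real line. It is also holomorphic and uniformly bounded in a fixed disc about $0$. Its coefficients are smooth in $(\theta,\epsilon)$.

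We have $\mathbb E[\psi\mid\Phi_u=z,y]=F_{\theta,\epsilon}(y\epsilon z)$. Therefore
$$\Pi_\psi(\Phi_u)=\int\omega_u(z)\,|D(z)|^2\,dz,\qquad D(z)=F_{\theta,\epsilon}(\epsilon z)-F_{\theta,\epsilon}(-\epsilon z).$$
Here $\omega_u$ is the density of $\Phi_u$ times the product of the two class posteriors. Uniformly in $u$, it is bounded below on $[-1,1]$ and has Gaussian tails. For every $l\ge0$ and all real $z$, uniformly in $\theta$,
$$D(z)=2\sum_{j=1}^{l}\kappa_{2j-1}(\theta,\epsilon)(\epsilon z)^{2j-1}+O(|\epsilon z|^{2l+1}).\tag{10}$$

Let $K_k(U)$ be the coefficient of $s^k$ in $F_U(s)=\mathbb E[\psi e^{sU}]/\mathbb E e^{sU}$, so that $\kappa_k(\theta,0)=K_k(U_\theta)$. Put
$$\mathbf K_l(\theta)=\big(K_1(U_\theta),K_3(U_\theta),\dots,K_{2l-1}(U_\theta)\big)\in\mathbb R^{rl}.$$
This map is odd in $\theta$, and it is unchanged when a constant vector is added to $\mu_s$. Consider two conditions:

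- **(G1)** $\mathbf K_J$ has no zero on the unit sphere.
- **(G2)** $\mathbf K_{J-1}$ has a zero $\theta_0$ on the sphere at which its differential is onto, and $\mathbb EU_{\theta_0}>0$.

**The conditions are generic.** They are open, by compactness and the implicit function theorem.

For density, approximate $\mu_s$ by a polynomial curve $\mu^0$ whose coordinates have distinct degrees, all exceeding those of the targets. Every $U=U_\theta$ then has degree exceeding those of the targets. The derivative of $F_U(s)$ in a direction $Z$ is
$$s\,\mathbb E\big[Z\,(\psi-F_U(s))\,e^{sU}\big]\big/\mathbb Ee^{sU}.$$
So the $L^2$ gradient of the $i$th entry of $K_k$ has the form $\psi_i\,a_k(U)+b_{ik}(U)$. Here $a_k$ is a polynomial of degree exactly $k-1$, and $b_{ik}$ has degree at most $k-1$.

These gradients are linearly independent. Indeed, a relation among them reads
$$\sum_i\psi_iA_i(U)+B(U)=0,\qquad A_i=\sum_kc_{ik}a_k .$$
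The monomials $1,t,\dots,t^{\deg U-1}$ are independent over $\mathbb R[U]$, hence so are $1,\psi_1,\dots,\psi_r$. Thus every $A_i$ vanishes, and so does every $c_{ik}$.

For $k\le2J-1$, the gradients have degree at most $N=2J\deg\mu^0$. Let $\mu_s$ range over polynomial curves of degree at most $N$ near $\mu^0$. Then $(\theta,\mu_s)\mapsto\mathbf K_J$ and $(\theta,\mu_s)\mapsto\mathbf K_{J-1}$ are submersions. By parametric transversality, for almost every such $\mu_s$, zero is a regular value of both maps on the sphere.

Since $rJ>d-1$, this gives (G1). Since $r(J-1)\le d-1$, the Borsuk–Ulam theorem gives a zero $\theta_0$ of $\mathbf K_{J-1}$. Adding a small constant to $\mu_s$, and replacing $\theta_0$ by $-\theta_0$ if needed, gives (G2).

**Order of the penalty.** By (G1), $\max_{j\le J}|\kappa_{2j-1}(\theta,\epsilon)|$ is bounded below for small $\epsilon$, uniformly in $\theta$. Use (10) with $l=J$ and the equivalence of norms on polynomials of bounded degree. This gives $\|D\|_{L^2[-1,1]}\ge c\epsilon^{2J-1}$, so $\Pi_\psi(\Phi_u)\ge c'\epsilon^{4J-2}$.

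By (G2) and the implicit function theorem, there are unit vectors $\theta(\epsilon)\to\theta_0$ with $\kappa_{2j-1}(\theta(\epsilon),\epsilon)=0$ for all $j<J$. Now (10) with $l=J-1$ gives $\Pi_\psi(\Phi_{\epsilon\theta(\epsilon)})\le C\epsilon^{4J-2}$.

**The penalized minimizer.** Let $\mathcal L_0(\alpha)$ be the conditional entropy of $y$ given $y\alpha+\xi$, with $\xi$ standard Gaussian. It is smooth, and its derivative is $-\alpha$ times the minimum mean-square error of estimating $y$ (Guo et al., 2005). So $\mathcal L_0'(a)<0$.

Put $\bar P=\mathbb EP$. Since $|P-\bar P|\le C\epsilon$, Jensen's inequality and Hoeffding's lemma show that the density of $\Phi_u$ in class $y$ is that of $\mathcal N(y\bar P,1)$ times $\exp O(\epsilon^2(1+z^2))$. Hence
$$\mathcal L(u)=\mathcal L(0)+\mathcal L_0'(a)\,\langle u,\mathbb E\mu_s\rangle+O(|u|^2).$$

Comparing $u_\lambda$ with $u=0$ gives $c\lambda|u_\lambda|^{4J-2}\le C|u_\lambda|$. This is the upper bound on $|u_\lambda|$.

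For the lower bound, compare with $u=\epsilon\theta(\epsilon)$, where $\epsilon=\delta\lambda^{-1/(4J-3)}$ and $\delta>0$ is a small constant. By (G2), for large $\lambda$ the objective there is at most
$$\mathcal L(0)-c\epsilon+C\delta^{4J-3}\epsilon\le\mathcal L(0)-c\epsilon/2 .$$
Thus $C|u_\lambda|\ge\mathcal L(0)-\mathcal L(u_\lambda)\ge c\epsilon/2$. ∎
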